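# The guaranteed gain from survey data integration with several reduced linear regressions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider estimating $p$ linear regression slopes of a finite population when $K$ external sources report census least squares coefficients on subsets of the covariates. We find the local asymptotic minimax risk under simple random sampling with a negligible sampling fraction, over shrinking Wasserstein neighborhoods of a generic, bounded, homoscedastic linear model. On the scale where the internal sample alone has risk $p$, the minimax risk is an integer $d$ that depends only on the missing patterns. Suppose that every source omits at least $q$ covariates. If $K\le q+1$, then $d=p$, so no estimator has a guaranteed gain. Otherwise $d(d+3)+(K-q)^2>(q+1)^2$. For $p\ge 2q+2$, we construct missing patterns showing that the first bound is sharp and that the second, a quarter circle, is asymptotically sharp. With $2q+4$ suitably chosen sources, model calibration generically returns the census slopes exactly whenever its weights exist.

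## 1 Introduction

Published regression results are a convenient source of auxiliary information in survey sampling. Wang, Kim and Kim (2021) use them through model calibration (Wu and Sitter, 2001). Each external source fits a working reduced model to the covariates it observes, and the internal sample is reweighted to reproduce the reported coefficients. They prove asymptotic normality, obtain a variance reduction under simple random sampling, and recommend the method for several sources with different missing patterns.

In this paper, we ask how much any estimator can be guaranteed to gain from such reports, and how the answer depends on the missing patterns. We treat linear models and give the analyst error-free census coefficients.

Chen and Chen (2000) and Chatterjee et al. (2016) developed earlier estimators based on reduced models. Kundu, Tang and Chatterjee (2019) combined several reduced models with a reference sample. The efficiency bound with known benchmarks is in Bickel et al. (1993, Section 3.2). Hu et al. (2022) extended it to estimated summaries from several studies, and Xu, Shojaie and Witten (2026) to conditional functionals. These bounds concern a given distribution and a given list of summaries. Risebrow and Berrett (2026) obtained minimax rates when the incomplete records themselves are available. Kitagawa and Sawada (2023) derived partial identification bounds for a long regression from several short ones. We know of no earlier determination of the gain that holds uniformly in the sense used here, or of its best value over all missing patterns.

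Our contribution has three parts.

First, under simple random sampling and conditions C1–C3 below, we find the exact local minimax risk over neighborhoods that constrain only the second-order behavior of the data and of the full-model estimating function. The risk equals the local dimension of the set of slopes compatible with the reports. Any further gain can be destroyed by units that the sample is unlikely to contain.

Second, we bound this dimension from below for every collection of missing patterns. If each source omits at least $q$ covariates, the first guaranteed gain needs $q+2$ sources, and zero risk needs at least $2q+2$.

Finally, for $p\ge2q+2$ we give examples that attain the first threshold, come within two of the second, and asymptotically attain the whole curve between them.

Section 2 gives the setup, and Section 3 defines the dimension and an estimator. Section 4 presents the minimax theorem and the lower bounds. The examples are in Section 5, and Section 6 concludes. All proofs are in the Appendix.

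## 2 Basic Setup

Consider a finite population $\{(x_i,y_i):i=1,\dots,N\}$ with $x_i\in\mathbb R^p$. All regressions include an intercept. Let $\bar x$ and $\Sigma_N$ be the mean and the nonsingular covariance matrix of the covariates. Let $\beta_N$ be the census least squares slope, with residuals $e_i$. The estimating function for the slope takes the values $U_i=(x_i-\bar x)e_i$. An internal sample of size $n$ observes all variables. Its covariance matrix and least squares slope are $\hat\Sigma$ and $\hat\beta$.

A *source* is a proper subset $S$ of $[p]=\{1,\dots,p\}$. It omits the set $O_S=[p]\setminus S$, of size $q_S$, and reports the census coefficients of the regression of $y$ on $x_S$. Its slopes, padded with zeros, are $\alpha_S(\Sigma_N,\beta_N)$, where

$$
\{\alpha_S(\Sigma,\beta)\}_S=\Sigma_{SS}^{-1}(\Sigma\beta)_S .
$$

Let $\mathcal F$ be a family of $K$ distinct sources. Write $\alpha=(\alpha_S)_{S\in\mathcal F}$ and $\alpha_N=\alpha(\Sigma_N,\beta_N)$. An estimator is any function of the sampled values and the reported coefficients, including the intercepts.

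The model calibration estimator of Wang, Kim and Kim (2021) finds positive sample weights under which every reduced regression has its reported coefficients. It then fits the full regression with these weights. Its asymptotic theory assumes a central limit theorem for the reduced estimating functions as well as for $U_i$. The estimator $\hat\beta$ needs no assumption on the reduced estimating functions, and we make none.

## 3 Proposed Approach

Regard $(\Sigma,\beta)$ as a free parameter with $\Sigma$ positive definite. Consider the two rational maps $(\Sigma,\beta)\mapsto\alpha$ and $(\Sigma,\beta)\mapsto(\alpha,\beta)$. Call a point *regular* if both Jacobians attain their largest ranks there. All points outside a proper algebraic set are regular. At a regular point, define

$$
d=d(\mathcal F)=\operatorname{rank}\frac{\partial(\alpha,\beta)}{\partial(\Sigma,\beta)}-\operatorname{rank}\frac{\partial\alpha}{\partial(\Sigma,\beta)} .
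$$

This integer lies between $0$ and $p$ and depends only on the missing patterns.

By the constant rank theorem, near a regular point there are a subvector $\alpha'$ of $\alpha$ and a $d$-dimensional subvector $\beta'$ of $\beta$ with three properties. Their entries have independent differentials, $\alpha$ is a smooth function of $\alpha'$, and the remaining slopes satisfy $\beta''=\psi(\alpha',\beta')$ for a smooth $\psi$. Thus the reports locally confine $\beta$ to a $d$-dimensional manifold.

We move $\hat\beta$ toward this manifold in one step. Let $\Phi(\alpha,\beta)=\beta''-\psi(\alpha',\beta')$, and let $\hat J$ be $\partial\Phi/\partial\beta^\top$ at $(\alpha_N,\hat\beta)$. Put

$$
\tilde\beta=\hat\beta-\hat\Sigma^{-1}\hat J^\top(\hat J\hat\Sigma^{-1}\hat J^\top)^{-1}\Phi(\alpha_N,\hat\beta). \tag{1}
$$

Set $\tilde\beta=\hat\beta$ if $d=p$ or if (1) is undefined.

## 4 Theoretical properties

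### 4.1 The missing patterns are given

Let $F$ be a reference distribution for $(x,y)$. We use the following conditions.

**C1.** The sample is a simple random sample without replacement, with $n\to\infty$ and $n/N\to0$. The dimension $p$ and the family $\mathcal F$ are fixed.

**C2.** The distribution $F$ has bounded support and a nonsingular covariate covariance matrix $\Sigma_0$. Its regression has slope $\beta_0$ and an error $e$ with $E(e\mid x)=0$ and $E(e^2\mid x)=\sigma^2>0$.

**C3.** The point $(\Sigma_0,\beta_0)$ is regular.

Let $\mathcal U_N(\delta)$ be the set of populations of size $N$ whose distribution of $(x_i,y_i,U_i)$ is within 2-Wasserstein distance $\delta$ of the distribution of $(x,y,(x-Ex)e)$ under $F$. This is a standard metric for uniform normal approximation (Bickel and Freedman, 1981). Condition C2 restricts only the center of the neighborhood. For $c>0$, define

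$$
\mathcal R_n(\delta,c)=\inf_{\check\beta}\ \sup_{\mathcal U_N(\delta)}E\min\Big\{c,\ \frac n{\sigma^2}(\check\beta-\beta_N)^\top\Sigma_0(\check\beta-\beta_N)\Big\},
$$

where the infimum is over all estimators and the expectation is over the sampling design.

**Theorem 1.** *Suppose that C1–C3 hold. Then, for every $c>0$,*

$$
\lim_{\delta\downarrow0}\liminf_{n\to\infty}\mathcal R_n(\delta,c)=\lim_{\delta\downarrow0}\limsup_{n\to\infty}\mathcal R_n(\delta,c)=E\min(c,\chi^2_d).
$$

*The estimator (1), with $\Phi$ constructed at $(\Sigma_0,\beta_0)$, attains this value. The corresponding value for $\hat\beta$ is $E\min(c,\chi^2_p)$.*

The proof is in Appendix A. As $c\to\infty$, the two values tend to $d$ and $p$, and we call $p-d$ the *guaranteed gain*.

The lower bound uses rare and remote units, in the spirit of Bahadur and Savage (1956). Here these units lie close to the regression plane. They leave $\hat\beta$ well behaved, yet they can produce any covariance matrix near $\Sigma_0$, up to a scale factor that the reports cannot detect. Only the algebraic relations between $\alpha$ and $\beta$ survive.

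**Remark 1.** The integer $d$ also matters without such units. At a fixed $F$, the efficiency bound of Bickel et al. (1993) is the residual covariance of $\Sigma_0^{-1}(x-Ex)e$ after projection on the reduced estimating functions. If C2 and C3 hold and $F$ is not supported on a quadric, this matrix has rank $d$; see Appendix B.1. Its nonzero part may be smaller than Theorem 1 allows, but that additional gain is not uniform over $\mathcal U_N(\delta)$.

### 4.2 Only the numbers of sources and omitted covariates are given

The next result holds for all $p$ and all missing patterns.

**Theorem 2.** *Suppose that each of the $K$ sources omits at least $q\ge1$ covariates.*

*(a) If $K\le q+1$, then $d=p$.*

*(b) If $K\ge q+2$, then*

$$
d(d+3)+(K-q)^2>(q+1)^2 . \tag{2}
$$

The proof is in Appendix B. By (a), one or two sources never give a guaranteed gain. By (b), $d=0$ requires $K\ge2q+2$.

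Counting equations does not prove (2), because the reports can determine $\beta$ while leaving most of $\Sigma$ unknown. The main work is to bound how much of $\Sigma$ can remain unknown along the directions in which $\beta$ is determined.

## 5 Multiple data integration

We now choose the missing patterns. Suppose that $p\ge2q+2$. Split the covariates into two blocks $I$ and $J$, each of size $q+1$, and a possibly empty core $I_0$. Table 1 shows $2q+4$ sources, each omitting at least $q$ covariates.

**Table 1.** Data structure for exact recovery. Every source observes $y$.

| Sources | Number | Core $I_0$ | Block $I$ | Block $J$ |
|---|---|---|---|---|
| $I_0\cup I$ | $1$ | all | all | none |
| $I_0\cup I\cup\{j\}$, $j\in J$ | $q+1$ | all | all | one |
| $I_0\cup J$ | $1$ | all | none | all |
| $I_0\cup J\cup\{i\}$, $i\in I$ | $q+1$ | all | one | all |

**Theorem 3.** *Suppose that $q\ge1$ and $p\ge2q+2$.*

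*(a) The $q+2$ sources in the first two rows of Table 1 have $d\le q+1$.*

*(b) The whole family in Table 1 has $d=0$. Suppose further that each source in the second and fourth rows reports a nonzero slope for its added covariate. Then, under any sampling design, the model calibration estimator equals $\beta_N$ whenever $\hat\Sigma$ is nonsingular and positive calibration weights exist.*

*(c) Fix $\kappa\in(1,2]$ and $\gamma>\{\kappa(2-\kappa)\}^{1/2}$. For all large $q$, uniformly in $p$, some family of at most $\kappa q$ sources, each omitting at least $q$ covariates, has $d\le\gamma q$.*

The proof is in Appendix C. Let $d^*(K,q,p)$ be the smallest $d$ among families of at most $K$ sources that each omit at least $q$ covariates. Theorems 2 and 3 give the following description.

**Corollary 1.** *Suppose that $q\ge1$ and $p\ge2q+2$. Then $d^*=p$ for $K\le q+1$, and $d^*\in\{q,q+1\}$ for $K=q+2$. The smallest $K$ with $d^*=0$ satisfies $2q+2\le K\le2q+4$. If $q\to\infty$ and $K/q\to\kappa\in(1,2]$, then, uniformly in $p$,*

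$$
\frac{d^*(K,q,p)}q\to\{1-(\kappa-1)^2\}^{1/2}.
$$

Thus the best guaranteed risk stays at $p$ through $q+1$ sources. One more source lowers it to about $q$, however large $p$ is. It then falls to zero along a quarter circle.

## 6 Conclusion

For linear models with census benchmarks, the guaranteed gain from data integration is an algebraic property of the missing patterns. A few sources give no such gain, while about $2q$ well-chosen sources remove the sampling error.

We have not decided whether zero risk first becomes possible at $2q+2$, $2q+3$ or $2q+4$ sources, and the quarter circle is matched only to first order in $q$. Theorem 1 does not cover unequal probability sampling. Nonlinear working models, auxiliary variables outside the full model, and reports of residual variances or standard errors are also outside our results.

# Appendix

## A Proof of Theorem 1

Without loss of generality, $F$ has mean zero.

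*Upper bound.* By a diagonal argument, it is enough to consider sequences of populations in $\mathcal U_N(\delta_n)$ with $\delta_n\to0$. Along such a sequence, $(\Sigma_N,\beta_N)\to(\Sigma_0,\beta_0)$, and $|x_i|^2+y_i^2+|U_i|^2$ is uniformly integrable. The $U_i$ have mean zero, and their covariance tends to $\sigma^2\Sigma_0$.

Let $\bar U$ be the sample mean of the $U_i$. Then $\hat\Sigma\to\Sigma_0$ in probability and $\hat\beta-\beta_N=\hat\Sigma^{-1}\bar U+O_p(n^{-1})$. The central limit theorem of Hájek (1960), whose Lindeberg condition follows from uniform integrability, gives

$$
n^{1/2}(\hat\beta-\beta_N)\to\mathcal N(0,\sigma^2\Sigma_0^{-1})
$$

in distribution. Since $\Phi(\alpha_N,\beta_N)=0$, a Taylor expansion gives $\tilde\beta-\beta_N=\Pi(\hat\beta-\beta_N)+o_p(n^{-1/2})$. Here $\Pi$ is the $\Sigma_0$-orthogonal projection on the $d$-dimensional kernel of $\partial\Phi/\partial\beta^\top$ at the reference point. The loss is bounded and continuous, so both stated risks follow.

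*Lower bound.* Assume $d\ge1$. By Section 3, there is a smooth map $\theta\mapsto(\Sigma_\theta,\beta_\theta)$, defined near $0\in\mathbb R^d$, along which $\alpha$ is constant and for which $T=\partial\beta_\theta/\partial\theta^\top|_{\theta=0}$ has rank $d$. Reparametrize so that $T^\top\Sigma_0T=\sigma^2I_d$.

Let $F_\theta$ have density $1+\sigma^{-2}\theta^\top T^\top xe$ with respect to $F$. This model is differentiable in quadratic mean at $0$, with information $I_d$. By C2,

$$
E_\theta(x,y)=0,\qquad E_\theta xx^\top=\Sigma_0,\qquad E_\theta\, x(y-x^\top\beta_\theta)=O(|\theta|^2).
$$

Fix $h$ and put $\theta=n^{-1/2}h$. Let

$$
M=\lceil (N/n)^{1/2}+Nn^{-3/2}\rceil,\qquad \tau=\max(n^{-1/4},M^{-1/2}).
$$

Then $M\to\infty$, $Mn/N\to0$ and $\tau\to0$.

We build a random population, describing each unit by $(x,z)$ with $z=y-x^\top\beta_\theta$. Draw $N-(2p+2)M$ ordinary units independently from $F_\theta$. Let $t_x,t_z,t_{xz},t_{xx}$ be their totals of $x,z,xz,xx^\top$. Then $t_x$ and $t_z$ are $O_p(N^{1/2})$, $t_{xz}=O_p(N^{1/2}+N/n)$, and

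$$
H:=N(1+\tau)\Sigma_\theta-t_{xx}-t_xt_x^\top/M=N\tau\{\Sigma_0+o_p(1)\}.
$$

With probability tending to one, $H$ is positive definite; otherwise complete the population arbitrarily. Put $X=\{H/(2M)\}^{1/2}$ and $\zeta=-X^{-1}t_{xz}/(2M)$, and let $X_k$ be the $k$th column of $X$. Add $M$ copies of each of the units

$$
(-t_x/M,\,0),\qquad(0,\,-t_z/M),\qquad\pm(X_k,\zeta_k)\quad(k=1,\dots,p).
$$

The population totals of $x$, $z$ and $xz$ are now zero, and $\Sigma_N=(1+\tau)\Sigma_\theta$. Hence $\beta_N=\beta_\theta$ and all intercepts are zero. Since $\alpha$ is unchanged by rescaling $\Sigma$, the reports are constants that do not depend on $h$.

The condition number of $X$ is $O_p(1)$. The added units therefore contribute

$$
O_p\Big(\tau+\frac1M+\frac{|t_{xz}|^2}{N^2\tau}+\frac{|t_{xz}|^2}{NM}\Big)=o_p(1)
$$

to the population mean of $|x|^2+z^2+|xz|^2$. They form a vanishing fraction of the population, and the ordinary units are bounded. So, for each $\delta>0$, the population belongs to $\mathcal U_N(\delta)$ with probability tending to one.

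With probability tending to one, the sample contains no added unit. Its law is thus within $o(1)$ of $F_\theta^n$ in total variation. Because the loss is bounded, the maximum risk of any estimator over $\mathcal U_N(\delta)$ is at least its risk for $\beta_\theta$ under $F_\theta^n$, minus $o(1)$.

The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) now applies. After taking the supremum over finite sets of $h$, the limiting maximum risk is at least the expected loss under $\mathcal N(0,TT^\top)$. This equals $E\min(c,\chi_d^2)$. ∎

## B Proof of Theorem 2

### B.1 Notation and two lemmas

We work at a generic $(\Sigma,\beta)$, meaning that each of the finitely many rational matrices used below has its largest rank. In particular, all minors of $\Sigma^{-1}$ are nonzero.

Give $\mathbb R^p$ the inner product $\langle v,v'\rangle=v^\top\Sigma v'$. Let $V_S$ be the space of vectors supported on $S$, and let $W(O)$ be the orthogonal complement of $V_{[p]\setminus O}$. Thus $\dim W(O)=|O|$, and for $\phi\in W(O)$ the value $\langle\phi,v\rangle$ depends only on $v_O$.

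Let $P_S$ be the orthogonal projection on $V_S$, and let $Q_S=I-P_S$. Put

$$
r_S=\beta-\alpha_S=Q_S\beta\in W(O_S),\qquad R=\operatorname{span}\{r_S:S\in\mathcal F\}.
$$

Write a perturbation as $\dot\Sigma=\Sigma B$ and $\dot\beta=w$, with $B$ self-adjoint. Differentiating $(\Sigma r_S)_S=0$ gives

$$
\dot\alpha_S=P_S(Br_S+w),\qquad \dot r_S=Q_Sw-P_SBr_S. \tag{A.1}
$$

Let $L$ be the space of pairs $(B,w)$ with $\dot\alpha=0$, and let $D$ be its image under $(B,w)\mapsto w$. Let

$$
L_0=\{B\text{ self-adjoint}:Br_S\in W(O_S)\text{ for all }S\}.
$$

Then $\dim D=d$, $\dim L=d+\dim L_0$, and $L_0$ contains the identity.

Write $v\odot v'=vv'^\top+v'v^\top$. Borrowing a term from rigidity theory, call $(\ell_S)\in\bigoplus_SV_S$ a *stress* if $\sum_S\ell_S\odot r_S=0$. Its *total* is $\sum_S\ell_S$. By (A.1), the identity

$$
\sum_S\langle\ell_S,\dot\alpha_S\rangle=\langle u,\dot\beta\rangle \tag{A.2}
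$$

holds for all perturbations if and only if $(\ell_S)$ is a stress with total $u$. Hence $D^\perp$ is the set of totals.

This also proves Remark 1. With centered variables, source $S$ has residual $e+r_S^\top x$. The polynomial identity $(u^\top x)e=\sum_S(\ell_S^\top x)(e+r_S^\top x)$ holds exactly for stresses with total $u$. The estimating functions for the intercepts have degree one and play no role. So the residual covariance has a null space of dimension $p-d$.

A *relation* is a vector $a$ with $\sum_Sa_Sr_S=0$. A *circuit* is a subfamily $C$ whose vectors $r_S$ are minimally dependent. Call it *informative* if its relation has nonzero sum, and put $O_C=\bigcup_{S\in C}O_S$. Every relation is a linear combination of relations of circuits inside its support.

**Lemma A1.** *Let $O\subset[p]$ and $C\subset\mathcal F$. Suppose that the restrictions $(r_S)_O$, $S\in C$, are minimally dependent, with coefficients $a_S$. Let $\phi\in W(O)$ be orthogonal to $r_S$ for all $S\in C$. Then*

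$$
\sum_{S\in C}a_SQ_S\phi=0,\qquad\sum_{S\in C}a_S(P_S\phi)\odot r_S=0. \tag{A.3}
$$

*If $\sum_Sa_S\ne0$, then $Q_S\phi=0$ for all $S\in C$.*

*Proof.* By genericity, the dependence persists nearby with smooth coefficients. Differentiating it and pairing with $\phi$ gives $\sum_Sa_S\langle\phi,\dot r_S\rangle=0$. As $w$ and $B$ are arbitrary, (A.1) gives (A.3).

Apply the second identity in (A.3) to $\Sigma\phi$. This gives $\sum_Sa_S\|P_S\phi\|^2r_S=0$. By minimality, $\|P_S\phi\|$ is constant on $C$, and so is $\|Q_S\phi\|$. The first identity gives $\sum_Sa_S\|Q_S\phi\|^2=0$, which proves the last claim. ∎

Taking $O=[p]$ has two consequences.

**(i)** If $C$ is informative, every vector orthogonal to its $r_S$ is orthogonal to $W(O_C)$. Hence these $r_S$ span $W(O_C)$, and $|C|=|O_C|+1$. Since no $r_S$ is zero, $C$ contains two distinct sources, so $|O_C|\ge q+1$.

**(ii)** If $a$ is a relation with sum zero and $\phi\perp R$, then $(a_SP_S\phi)$ is a stress with total zero.

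**Lemma A2.** *If $B\in L_0$ and $(\ell_S)$ is a stress with total $u$, then $(P_SB\ell_S)$ is a stress with total $Bu$. In particular, $D^\perp$ and $D$ are invariant under $L_0$.*

*Proof.* For small $\epsilon$, the point $(\Sigma+\epsilon\Sigma B,\beta)$ has the same $\alpha_S$ and $r_S$ as $(\Sigma,\beta)$. By the constant rank theorem, the differential of $(\alpha,\beta)$ has the same image at both points. So the linear equation (A.2) also holds at the new point.

In the new inner product, this equation is represented by $(I+\epsilon P_SBP_S)^{-1}\ell_S$ and $(I+\epsilon B)^{-1}u$. These are therefore a stress and its total. Differentiate at $\epsilon=0$. ∎

### B.2 Proof of part (a)

Let $K\le q+1$. By (i), there is no informative circuit, so every relation has sum zero. Hence some linear functional $f$ on $R$ satisfies $f(r_S)=1$ for all $S$.

Take $u\in D^\perp$, and choose a stress with total $u$ that minimizes $\sum_S\|\ell_S\|^2$. For $\phi\perp R$, the stress equation shows that $a_S=\langle\ell_S,\phi\rangle$ is a relation. By minimality, $(\ell_S)$ is orthogonal to the stress in (ii), so $\sum_Sa_S^2=0$. Thus every $\ell_S$ lies in $R$. Applying $f$ to the stress equation gives

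$$
u=-\sum_Sf(\ell_S)r_S .
$$

Each $\ell_S$ is a combination of at most $q$ of the vectors $r_T$. If these vectors are dependent, this holds because $\dim R\le q$. If they are independent, the stress equation makes the coefficient matrix antisymmetric, so $r_S$ does not occur in $\ell_S$.

Suppose that $f(\ell_S)\ne0$. Since $\ell_S$ vanishes on $O_S$, some set $C$ of at most $q$ sources has minimally dependent restrictions to $O_S$, with coefficients $a_T$ of nonzero sum. These restrictions span at most $q-1$ dimensions. So some nonzero $\phi\in W(O_S)$ is orthogonal to all $r_T$, $T\in C$.

Lemma A1 now gives $\phi\odot\sum_Ta_Tr_T=0$. Then $a$ is a relation with nonzero sum, a contradiction. Hence $u=0$, and $d=p$. ∎

### B.3 Three further lemmas

We use the existence of boundary representations (Arveson, 2008; Davidson and Kennedy, 2015, Theorem 3.1) in the following finite-dimensional form.

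> Let $\mathcal L$ be a space of self-adjoint matrices containing the identity, and let $\mathfrak A$ be the complex $*$-algebra it generates. For each $B\in\mathcal L$, there is an irreducible $*$-representation $\pi$ of $\mathfrak A$ with $\|\pi(B)\|=\|B\|$, such that $\pi$ is the only unital completely positive map on $\mathfrak A$ that agrees with $\pi$ on $\mathcal L$.

The only completely positive maps we need are compressions $B\mapsto\ell^*B\ell$ by isometries $\ell$. Matrix norms are operator norms.

For an informative circuit $C$, let $\Pi_C$ be the orthogonal projection on $W(O_C)^\perp$. A maximum over informative circuits is zero if there are none.

**Lemma A3.** *There is a subspace $\mathcal M\subset L_0$ with $\dim\mathcal M\ge\dim L-d(d+3)/2-K/2$ such that*

$$
\|B\|\le\max_{C\text{ informative}}\|\Pi_CB\Pi_C\|\qquad(B\in\mathcal M). \tag{A.4}
$$

*Proof.* A common eigenspace of $L_0$ is a maximal nonzero subspace on which every member of $L_0$ acts as a scalar. Call it *large* if it meets $R$ in dimension at least two. Distinct common eigenspaces are orthogonal, so at most $K/2$ are large.

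Let $\mathcal M$ consist of the members of $L_0$ that vanish on $D$ and on every large common eigenspace. Since $D$ is invariant, these are at most $d(d+1)/2+K/2$ linear conditions. This gives the dimension bound.

Fix a nonzero $B_0\in\mathcal M$ and complexify all spaces. Take $\pi$ from the quoted theorem for $\mathcal L=L_0$ and $B_0$. An irreducible representation of a matrix $*$-algebra is equivalent to its action on an invariant subspace $\mathcal H$. We can take $\mathcal H$ inside $D$ or inside $D^\perp$. As $\pi(B_0)\ne0$, it lies in $D^\perp$.

By Lemma A2, the self-adjoint operators $(\ell_S)\mapsto(P_SB\ell_S)$ preserve the stresses and the stresses with total zero. They also preserve the orthogonal complement of the latter in the former. Inverting the total on this complement gives linear maps $\ell_S:\mathcal H\to V_S$ such that $(\ell_S(v))$ is a stress with total $v$, and

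$$
P_SB\ell_S=\ell_S\pi(B)\qquad(B\in L_0).
$$

It follows that $\ell_S^*B\ell_S=\ell_S^*\ell_S\pi(B)$. The left side is self-adjoint, so $\ell_S^*\ell_S$ commutes with every $\pi(B)$ and is a scalar.

If this scalar is nonzero, normalize $\ell_S$ to an isometry $\ell$. Compression by $\ell$ agrees with $\pi$ on $L_0$, so uniqueness gives $\ell^*B^2\ell=\pi(B)^2$. Then $\{B\ell-\ell\pi(B)\}^*\{B\ell-\ell\pi(B)\}=0$. Thus, for every $S$,

$$
B\ell_S=\ell_S\pi(B).
$$

In a real orthonormal basis, put $A(v)=\sum_S\ell_S(v)r_S^\top$. The stress equation says that $A(v)$ is antisymmetric, so its range lies in $R$. Also $A(Bv)=BA(v)$. Since this matrix is antisymmetric too, $A(v)$ commutes with every $B\in L_0$. For $B,B'\in L_0$, we obtain

$$
A(BB'v)=BA(B'v)=A(B'v)B=B'BA(v)=A(B'Bv).
$$

The kernel of $A$ is invariant, so $A$ is injective or zero. Suppose that it is injective. Then $L_0$ acts commutatively on $\mathcal H$, so $\mathcal H$ is spanned by a common eigenvector $v$. The range of $A(v)$ lies in the same common eigenspace. A nonzero antisymmetric matrix has rank at least two, so this eigenspace is large. Then $\pi(B_0)=0$, a contradiction. Hence $A=0$.

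Choose an eigenvector $v\in\mathcal H$ of $B_0$ whose eigenvalue $\lambda$ has $|\lambda|=\|B_0\|$, and return to the original coordinates. Since $A(v)=0$, for each $j$ the vector $(\ell_S(v)_j)_S$ is a relation with sum $v_j$. It involves only sources containing $j$. If $v_j\ne0$, some informative circuit therefore has $j\notin O_C$. So $v\in\sum_CW(O_C)^\perp$, where the sum is over informative circuits.

By (i) and the definition of $L_0$, each $W(O_C)$ is invariant under $B_0$, and so is its orthogonal complement. Applying the spectral projection for $\lambda$ shows that some $W(O_C)^\perp$ contains a $\lambda$-eigenvector. This proves (A.4). ∎

To bound $\dim\mathcal M$ from above, we let $\Sigma^{-1}$ lose rank one step at a time.

A point at *level* $j\le p$ is a pair $(Z,\beta)$, where $Z$ is a $p\times j$ matrix in which any $j$ rows are independent. A source is *active* if $q_S\le j$. For an active source, let $g_S$ be supported on $O_S$ and solve $(ZZ^\top g_S)_{O_S}=\beta_{O_S}$. In Euclidean $\mathbb R^j$, put $r_S=Z^\top g_S$, and let $W(O)$ be the span of the rows of $Z$ indexed by $O$.

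At level $p$, with $\Sigma^{-1}=ZZ^\top$, the isometry $v\mapsto Z^{-1}v$ identifies these objects with the earlier ones. For a family $\mathcal G$ of active sources, let $\rho_j(\mathcal G)$ be the generic rank of its $r_S$ at level $j$. Let $\rho_j$ be this rank for the family of all active sources.

**Lemma A4.** *If $j<p$ and $\mathcal G$ is active at level $j$, then $\rho_{j+1}(\mathcal G)\ge\min\{\rho_j(\mathcal G)+1,\rho_p(\mathcal G)\}$.*

*Proof.* Take a generic point at level $j$, and put $G=\operatorname{span}\{g_S:S\in\mathcal G\}$. Append to $Z$ a column $\epsilon f$, with $f$ generic. After division of the last coordinate by $\epsilon$, the vectors at level $j+1$ tend to $(Z^\top g_S,f^\top g_S)$ as $\epsilon\to0$. So the rank does not decrease, and it increases if $Z^\top$ is not injective on $G$.

Suppose that $Z^\top$ is injective on $G$. Then $\operatorname{range}Z+G^\perp=\mathbb R^p$, with the Euclidean complement. Let $Y(Z,\beta)$ be a locally smooth basis matrix of $G^\perp$. For symmetric $\Psi$, the map

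$$
(Z,\beta,\Psi)\mapsto(\Omega,\beta),\qquad\Omega=ZZ^\top+Y\Psi Y^\top,
$$

has a surjective derivative at $\Psi=0$. Moreover, $\Omega g_S=ZZ^\top g_S$. So the zero-padded vectors $\Omega_{O_SO_S}^{-1}\beta_{O_S}$, $S\in\mathcal G$, have rank $\dim G$ on an open set of $(\Omega,\beta)$. They are rational functions, and therefore $\rho_p(\mathcal G)=\dim G=\rho_j(\mathcal G)$. ∎

**Lemma A5.** *Suppose that informative circuits exist, and let $\nu$ be the smallest of their values $|O_C|$. Then*

$$
\dim L\le\frac{d(d+3)+K}2+\sum_{j=\nu}^{p-1}(j+1-\rho_j).
$$

*Proof.* Keep the list of sets $O_C$ fixed, and define $\Pi_C$ from $W(O_C)$ at every level. Call a space of symmetric $j\times j$ matrices *controlled* if its members satisfy (A.4), and $Br_S\in W(O_S)$ for all active $S$. Let $m_j$ be the largest dimension for which a controlled space exists at every point of level $j$.

The conditions are closed and Grassmannians are compact, so existence on a dense set is enough. Lemma A3 thus gives $m_p\ge\dim L-\{d(d+3)+K\}/2$. At level $\nu$ every $\Pi_C$ vanishes, so $m_\nu=0$.

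Take a generic $(Z,\beta)$ at level $j$, where $\nu\le j<p$, and append a generic column $\epsilon f$. Along a sequence $\epsilon\to0$, controlled spaces of dimension $m_{j+1}$ converge. For $|O|\le j$, the space $W(O)$ tends to its level-$j$ version times $\{0\}$. For sources active at level $j$, the vector $r_S$ tends to $(r_S,0)$. If $|O_C|>j$, then $\Pi_C=0$ at both levels.

For a matrix in the limit space, the first $j$ entries of the last row are therefore orthogonal to all active $r_S$. Making the last row zero imposes at most $j+1-\rho_j$ conditions. Deleting the zero row and column leaves a controlled space at level $j$. Hence $m_{j+1}\le m_j+j+1-\rho_j$. Summing over $j$ proves the lemma. ∎

### B.4 Proof of part (b)

It is enough to show that $d(d+3)\ge K(2q-K)+2q+2$. Let $s_0$ be the dimension of the space of stresses with total zero. By (A.2),

$$
\dim L=\frac{p(p+3)}2-\sum_S(p-q_S)+s_0. \tag{A.5}
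$$

*Case 1: there is no informative circuit.* Then $\mathcal M=0$, so Lemma A3 and (A.5) give

$$
d(d+3)+K\ge p(p+3)-2K(p-q).
$$

Over integers $p$, the right side attains its minimum at $p=K-1$. Thus $d(d+3)\ge K(2q-K)+2K-2$, which suffices because $K\ge q+2$.

*Case 2: there is an informative circuit.* Choose one, $C$, with $|O_C|=\nu$. Extend $\nu$ of its $\nu+1$ sources to a family $\mathcal B$ whose $r_S$ form a basis of $R$. Write $|\mathcal B|=\nu+k$ and $t=K-1-\nu$. The family $\mathcal E=\mathcal F\setminus(\mathcal B\cup C)$ has $t-k$ members.

For each $S\in\mathcal E$, there is a relation with $a_S=1$ supported on $\{S\}\cup\mathcal B\cup C$. Adding a multiple of the relation of $C$ makes its sum zero. The stresses in (ii) then give

$$
s_0\ge\sum_{S\in\mathcal E}\dim P_S(R^\perp)=\sum_{S\in\mathcal E}\{p-q_S-\dim(V_S\cap R)\}.
$$

The subspace $W(O_C)$ has codimension $k$ in $R$. It meets $V_S$ in dimension $(\nu-q_S)_+$, because the $O_S\times O_C$ submatrix of $\Sigma^{-1}$ has full rank. Hence $\dim(V_S\cap R)\le k+(\nu-q_S)_+$.

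Let $\mathcal B_j$ be the members of $\mathcal B$ active at level $j$. All members of $C$ are active from level $\nu$ on. We also have

$$
p-q_S=(\nu-q_S)_++\sum_{j=\nu}^{p-1}1\{q_S\le j\},\qquad\frac{p(p+3)}2=\frac{\nu(\nu+3)}2+\sum_{j=\nu}^{p-1}(j+2).
$$

Substituting in (A.5) gives

$$
\dim L\ge\frac{\nu(\nu+3)}2-K(\nu-q)-k(t-k)+\sum_{j=\nu}^{p-1}(j+1-|\mathcal B_j|).
$$

Put $\tau_j=|\mathcal B_j|-\rho_j(\mathcal B_j)$. Since $\rho_j\ge\rho_j(\mathcal B_j)$, Lemma A5 yields

$$
\frac{d(d+3)+K}2\ge\frac{\nu(\nu+3)}2-K(\nu-q)-k(t-k)-\sum_{j=\nu}^{p-1}\tau_j. \tag{A.6}
$$

At level $\nu$, the sources in $\mathcal B\cap C$ generically have independent $r_S$. Indeed, their $g_S$ are supported on $O_C$ and depend on $Z$ only through $Z_{O_C}Z_{O_C}^\top$. This is an arbitrary positive definite matrix, and $Z_{O_C}$ is invertible.

So $|\mathcal B|-\rho_j(\mathcal B_j)$ is at most $k$ at $j=\nu$. This quantity bounds $\tau_j$. By Lemma A4 it never increases with $j$, and it drops by at least one whenever $\tau_j>0$. Hence $\sum_j\tau_j\le k(k+1)/2$.

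Finally, $k(t-k)+k(k+1)/2\le t(t+1)/2$. Inserting these bounds and $t=K-1-\nu$ in (A.6) gives

$$
d(d+3)\ge K(2q-K)+2\nu .
$$

By (i), $\nu\ge q+1$, which completes the proof. ∎

## C Proof of Theorem 3

*Parts (a) and (b).* Put $S=I_0\cup I$ and $S'=I_0\cup J$. For $j\in J$, the vector

$$
v_j=\alpha_{S\cup\{j\}}-\alpha_S=r_S-r_{S\cup\{j\}}
$$

lies in $W(J)$. This is a form of the omitted variable formula (Cochran, 1938). Its restriction to $J$ is supported on $j$, where it equals the reported slope of $x_j$.

These slopes are generically nonzero, as the point $\Sigma=I_p$, $\beta=(1,\dots,1)^\top$ shows. When they are nonzero, the $v_j$ form a basis of $W(J)$. So the first $q+2$ reports determine the affine space $\alpha_S+W(J)$, which contains $\beta$ and has dimension $q+1$. This proves (a).

The other reports likewise determine $\alpha_{S'}+W(I)$. Since $S\cup S'=[p]$, we have $W(I)\cap W(J)=\{0\}$. The two affine spaces thus meet only at $\beta$, and $d=0$.

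This argument applies to every positive definite $\Sigma$ for which the stated slopes are nonzero. The calibrated sample has a positive definite weighted covariance matrix and the same reports as the population. It therefore has the same full slope.

*Part (c).* We may assume $\gamma<1$. For a small $\eta>0$, put

$$
K=\lfloor\kappa q\rfloor,\qquad \nu=\lfloor(1-2\eta)K\rfloor,\qquad m=\lfloor\gamma q\rfloor .
$$

Then $m<\nu<p$ for large $q$. We draw $K$ sources at random. Each contains all covariates $j>\nu$. Independently, each contains covariate $j$ with probability $\eta$ if $j\le m$, and with probability $\eta+j/K$ if $m<j\le\nu$.

The expected number of omitted covariates, divided by $q$, tends to $(\kappa^2+\gamma^2)/(2\kappa)$ as $q\to\infty$ and then $\eta\to0$. This limit exceeds one. Fix $\eta$ small enough. By Hoeffding's inequality, with probability tending to one, every source omits at least $q$ covariates, and every $j\in(m,\nu]$ belongs to at least $j+\eta K/2$ sources.

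We also require the following sets of indicator vectors to span their spaces affinely:

1. the indicators of $1,\dots,\nu$, over all sources;
2. the indicators of $1,\dots,\nu-1$, over the sources containing $\nu$;
3. for each $m<j<\nu$, the indicators of $1,\dots,j-1,\nu$, over the sources containing $j$.

A vector of independent indicators with probabilities in $[\eta,1-\eta]$ lies in a given subspace of codimension $b$ with probability at most $(1-\eta)^b$. The reason is that $b$ of its coordinates are then determined by the others (Odlyzko, 1988).

For each requirement, condition on the set of sources involved. Start with the column of ones and expose the other columns one at a time. At each step the codimension is at least $\eta K/2$, and there are $O(q^2)$ steps in all. So a family with all these properties exists for large $q$. Fix one and discard repeated sources.

At a generic $(\Sigma,\beta)$, the following reported slopes then span affinely:

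1. coordinates $1,\dots,\nu$ of $\alpha_S$, over all sources;
2. coordinates $1,\dots,\nu-1$, over $S\ni\nu$;
3. for each $m<j<\nu$, coordinates $1,\dots,j$, over $S\ni j$.

It suffices to verify each statement at one point. Take $\beta=(1,\dots,1)^\top$. For the first two, $\Sigma=I_p$ makes $\alpha_S$ the indicator of $S$. For the third, also set $\Sigma_{j\nu}=\Sigma_{\nu j}=1/2$. Then $(\alpha_S)_j=3/2-1\{\nu\in S\}/2$ for $S\ni j$, and the earlier coordinates remain indicators.

Let $(B,w)\in L$, and put $O=\{1,\dots,\nu\}$. All $r_S$ lie in $W(O)$, on which restriction to $O$ is injective. So the first spanning property gives a relation with sum one. Combining the equations $P_S(Br_S+w)=0$ with this relation shows that $w$ is orthogonal to $V_{[p]\setminus O}$. Thus $w\in W(O)$.

For $j\le\nu$, let $b_j$ be the projection of the $j$th coordinate vector on $W(O)$. These vectors form a basis of $W(O)$, and $b_j\in V_S$ whenever $j\in S$. Put $B_{jk}=\langle b_j,Bb_k\rangle$ and $w_j=\langle b_j,w\rangle$. Then

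$$
\sum_{k=1}^{\nu}B_{jk}(\beta-\alpha_S)_k+w_j=0\qquad(S\ni j). \tag{A.7}
$$

Subtract a multiple of the identity from $B$ so that $B_{\nu\nu}=0$. The second spanning property and (A.7) show that row $\nu$ of $(B_{jk})$ and $w_\nu$ vanish.

Now descend through $j=\nu-1,\dots,m+1$. By symmetry, $B_{jk}=0$ for $k>j$, so the third spanning property makes row $j$ and $w_j$ vanish. Only $w_1,\dots,w_m$ can be nonzero. Hence $d\le m\le\gamma q$. ∎

## References

Arveson, W. (2008). The noncommutative Choquet boundary. *J. Amer. Math. Soc.* 21, 1065–1084.

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27, 1115–1122.

Bickel, P. J. and Freedman, D. A. (1981). Some asymptotic theory for the bootstrap. *Ann. Statist.* 9, 1196–1217.

Bickel, P. J., Klaassen, C. A. J., Ritov, Y. and Wellner, J. A. (1993). *Efficient and Adaptive Estimation for Semiparametric Models*. Johns Hopkins University Press.

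Chatterjee, N., Chen, Y.-H., Maas, P. and Carroll, R. J. (2016). Constrained maximum likelihood estimation for model calibration using summary-level information from external big data sources. *J. Amer. Statist. Assoc.* 111, 107–117.

Chen, Y.-H. and Chen, H. (2000). A unified approach to regression analysis under double-sampling designs. *J. R. Statist. Soc. B* 62, 449–460.

Cochran, W. G. (1938). The omission or addition of an independent variate in multiple linear regression. *Suppl. J. R. Statist. Soc.* 5, 171–176.

Davidson, K. R. and Kennedy, M. (2015). The Choquet boundary of an operator system. *Duke Math. J.* 164, 2989–3004. arXiv:1303.3252.

Hájek, J. (1960). Limiting distributions in simple random sampling from a finite population. *Publ. Math. Inst. Hungar. Acad. Sci.* 5, 361–374.

Hu, W., Wang, R., Li, W. and Miao, W. (2022). Semiparametric efficient fusion of individual data and summary statistics. arXiv:2210.00200.

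Kitagawa, T. and Sawada, M. (2023). Linear regressions, shorts to long. Discussion Paper A747, Institute of Economic Research, Hitotsubashi University.

Kundu, P., Tang, R. and Chatterjee, N. (2019). Generalized meta-analysis for multiple regression models across studies with disparate covariate information. *Biometrika* 106, 567–585.

Odlyzko, A. M. (1988). On subspaces spanned by random selections of ±1 vectors. *J. Combin. Theory A* 47, 124–133.

Risebrow, B. M. and Berrett, T. B. (2026). Semi-supervised linear regression with missing covariates. arXiv:2602.13729.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wang, Z., Kim, H. J. and Kim, J. K. (2021). Survey data integration for regression analysis using model calibration. arXiv:2107.06448.

Wu, C. and Sitter, R. R. (2001). A model-calibration approach to using complete auxiliary information from survey data. *J. Amer. Statist. Assoc.* 96, 185–193.

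Xu, Z., Shojaie, A. and Witten, D. (2026). Efficient borrowing from external data under exchangeability of conditional functionals. arXiv:2612.41554.
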